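\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A One-Step Proof of Localized Stabilization for Transport PDEs under Characteristic Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the stabilization theorem of Kitsos and Manchester for continuity equations with a spatially Lipschitz velocity field tangent to the boundary. The theorem gives exponential decay in \(L^2\) when each characteristic carrying the error collects, on every time window of a fixed length, enough damping to outweigh compression. The proof makes one change of variables and bounds the resulting weight pointwise. It needs no support-propagation lemma and no iteration of norm estimates, and it gives the same decay rate under the same hypotheses. The explicit prefactor in the original statement is false in general. We give a counterexample and determine the optimal replacement. An input-to-state stability (ISS) estimate follows for perturbations supported in a forward-invariant family on which the same hypotheses hold.
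\end{abstract}

\section{Introduction}
A hyperbolic equation damped on part of its domain loses energy only when propagation brings that energy to the damped part. For waves, this is expressed by the geometric control condition \cite{BLR}. Averages of the damping along rays enter the optimal decay rate \cite{Lebeau}, and they also give decay for time-dependent damping \cite{Kleinhenz}.

Kitsos and Manchester \cite{KM} established a result of this kind for continuity equations controlled by an interior flux. Their main theorem \cite[Thm.~IV.1]{KM} assumes that the relevant characteristics collect damping at least \(m_T\) on every window of length \(T\). If \(\kappa\) is the feedback gain, \(M\) is the largest compression rate, and \(2\kappa m_T>MT\), then the squared \(L^2\) norm of the error decays at the rate \(2\kappa m_T/T-M\). Their proof, the only earlier one known to us, first locates the support of the solution at later times. It then restarts the solution to obtain a contraction over one window, proves a second bound for an incomplete window, and iterates.

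A related line of work evaluates norms of transported quantities directly. The closest to ours is that of Ammari and Hmidi \cite[Sec.~2]{AH}, who consider autonomous divergence-free fields on the torus. They write the norm at time \(t\) as a weighted integral of the initial datum and estimate the weight by ergodic theorems. Weights that include a Jacobian are used to characterize stability of weighted composition semigroups in \cite{AM}. For one-dimensional estimates along characteristics, see \cite{KK}.

The contribution of this note is as follows. First, we prove the theorem of \cite{KM} by this direct route. The ingredients are not new. The integral identity appears in \cite[proof of Prop.~II.6]{KM}, where the damping is then discarded, and counting complete windows is the usual way to treat a scalar equation with a persistently exciting coefficient. The simplification comes from doing this count on a single characteristic, before integrating in space, so that the solution is never examined at intermediate times. Second, we correct one clause of the statement. The prefactor \(\exp(MT)\) announced in \cite[Thm.~IV.1]{KM} cannot be proved, because it fails in simple examples. We obtain \(\exp(2\kappa m_T)\), the best prefactor depending only on \(\kappa,m_T,T,M\), and we determine for which bounds on the damping the announced value remains valid.

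Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:geometry} states the geometric hypotheses. Section~\ref{sec:stab} contains the proof and the ISS estimate. Section~\ref{sec:example}, on which the proof does not depend, discusses the constants.

\paragraph*{Notation}
The norm of \(L^2(\Omega)\) is \(\|\cdot\|\), the integer part of \(r\) is \(\lfloor r\rfloor\), and \(f_-:=\max\{-f,0\}\). The letter \(e\) is reserved for the error.

\section{Problem Setting}\label{sec:model}
This section recalls the closed-loop equation and its solution.

In \cite{KM}, a density obeying \(\partial_t\rho+\nabla\cdot(\rho u+J_d)=w\) is steered to a profile \(\rho^\star(x)\) by a flux with \(\nabla\cdot J_d=\kappa\sigma e-\nabla\cdot(\rho^\star u)\), where \(e:=\rho-\rho^\star\) and \(\kappa>0\). The error then solves
\begin{align}
\partial_te+\nabla\cdot(ue)=-\kappa\sigma e+w,\qquad e(0)=e_0\in L^2(\Omega).
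\label{eq:error}
\end{align}
We take \(w=0\) except in Corollary~\ref{cor:iss}. The following regularity, taken from \cite{KM}, is assumed throughout.

\begin{assumption}\label{ass:reg}
The set \(\Omega\subset\mathbb R^m\) is a bounded \(C^2\) domain. The field \(u\in L^\infty_{\rm loc}([0,\infty);W^{1,\infty}(\Omega;\mathbb R^m))\) is tangent to \(\partial\Omega\). The functions \(\nabla\cdot u\) and \(\sigma\) belong to \(L^\infty((0,\infty)\times\Omega)\), and \(\sigma\ge0\) a.e.
\end{assumption}

Let \(s\mapsto X(s;t,x)\) be the integral curve of \(u\) passing through \(x\) at time \(t\), and put \(X_t:=X(t;0,\cdot)\). We use the same classical facts about Lipschitz flows as \cite{KM}; see \cite[Sec.~2]{AC} and \cite[Sec.~3.3]{EG}. Each \(X_t\) is a bi-Lipschitz bijection of \(\Omega\), and \(X(s;t,X_t(x))=X_s(x)\). The Jacobian of \(X_t\) is given a.e. by Liouville's formula
\begin{align}
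J_t(x)=\exp\Bigl(\int_0^t(\nabla\cdot u)(s,X_s(x))\,ds\Bigr),
\label{eq:liouville}
\end{align}
and \(\int_\Omega f\,dy=\int_\Omega(f\circ X_t)J_t\,dx\) for measurable \(f\ge0\). Each \(X_s^{-1}\) preserves null sets. By Fubini's theorem, an inequality valid at a.e. point \((s,y)\) is therefore valid at \((s,X_s(x))\) for a.e. \(x\) and a.e. \(s\).

As in \cite{KM}, the mild solution for \(w=0\) is defined by the characteristic formula, which reads
\begin{align}
e(t,X_t(x))=\frac{\exp(-\kappa S_t(x))}{J_t(x)}\,e_0(x),
\label{eq:solution}
\end{align}
where
\[
S_t(x):=\int_0^t\sigma(s,X_s(x))\,ds.
\]

\section{Characteristic Damping and Support Families}\label{sec:geometry}
We next state the geometric hypotheses. Let \(\mathcal A(t)\subset\Omega\), \(t\ge0\), be measurable sets.

\begin{definition}[{\cite[Def.~III.1]{KM}}]
The characteristic damping condition holds on \(\mathcal A\), with constants \(T,m_T>0\), if
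\begin{align}
\int_t^{t+T}\sigma(s,X(s;t,y))\,ds\ge m_T,\quad t\ge0,\ y\in\mathcal A(t).
\label{eq:damping}
\end{align}
\end{definition}

The compression rate on this family, written \(M^-_{\mathcal A}\) in \cite{KM}, is
\[
M:=\operatorname*{ess\,sup}_{t\ge0,\ y\in\mathcal A(t)}(\nabla\cdot u(t,y))_-.
\]
The initial error will vanish outside a measurable set \(K_0\subset\Omega\) such that
\begin{align}
X_t(K_0)\subset\mathcal A(t),\qquad t\ge0.
\label{eq:carry}
\end{align}

\begin{remark}
Condition \eqref{eq:carry} covers every case allowed in \cite[Thm.~IV.1]{KM}. In the global case \(\mathcal A(t)=\Omega\), take \(K_0=\Omega\). In the restricted case, \(\mathcal A(t)\) equals or contains \(\mathcal K(t)\), where \(\mathcal K\) is forward invariant, meaning that \(X(t;s,\mathcal K(s))\subset\mathcal K(t)\) for \(t\ge s\ge0\). Then take \(K_0=\mathcal K(0)\).
\end{remark}

\section{Stabilization and an ISS Estimate}\label{sec:stab}
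We prove the stabilization theorem and then deduce a bound for the perturbed equation.

\subsection{Stabilization in One Step}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:reg}, \eqref{eq:damping}, and \eqref{eq:carry} hold, and set
\[
\alpha_T:=\frac{2\kappa m_T}{T}-M,\qquad C_T:=\exp(2\kappa m_T).
\]
If \(w=0\) and \(e_0\in L^2(\Omega)\) vanishes a.e. outside \(K_0\), then
\begin{align}
\|e(t)\|^2\le C_T\exp(-\alpha_Tt)\|e_0\|^2,\qquad t\ge0.
\label{eq:decay}
\end{align}
In particular, the gain condition \(2\kappa m_T>MT\) implies exponential stability for these initial errors.
\end{theorem}

\begin{proof}
Substituting \(y=X_t(x)\) and using \eqref{eq:solution}, we have
\begin{align}
\|e(t)\|^2=\int_{K_0}\frac{\exp(-2\kappa S_t(x))}{J_t(x)}\,e_0(x)^2\,dx.
\label{eq:identity}
\end{align}
A characteristic starting in \(K_0\) lies in \(\mathcal A(s)\) at every time \(s\). Along it, \eqref{eq:damping} applies to each of the \(\lfloor t/T\rfloor\) windows \([kT,(k+1)T]\) contained in \([0,t]\). Since \(\sigma\ge0\), and \(\nabla\cdot u\ge-M\) a.e. on \(\mathcal A\), we get, for a.e. \(x\in K_0\),
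\begin{align}
S_t(x)\ge m_T\lfloor t/T\rfloor,\qquad J_t(x)\ge\exp(-Mt).
\label{eq:bounds}
\end{align}
As \(\lfloor t/T\rfloor\ge t/T-1\), the fraction in \eqref{eq:identity} is at most \(C_T\exp(-\alpha_Tt)\).
\end{proof}

\begin{remark}
The integral in \eqref{eq:identity} is taken over the initial set, which is why the support lemma \cite[Lem.~III.2]{KM} is not needed. The contraction over one window, the bound on an incomplete window, and their iteration are all replaced by the first inequality in \eqref{eq:bounds}.
\end{remark}

\begin{remark}
The constants depend only on \(\kappa,m_T,T,M\). Hence \eqref{eq:decay} also holds, uniformly, for any class of characteristic solutions with density-dependent fields \(u[\rho]\), as in \cite[Sec.~VI]{KM}, provided these fields satisfy the hypotheses with common \(m_T,T\) and with compression rate at most \(M\). It suffices to apply the theorem to each field \(u[\rho]\).
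\end{remark}

\subsection{Additive Perturbations}
The ISS estimate of \cite[Thm.~IV.8]{KM} is derived from a weighted Lyapunov functional under an entrance condition. The damping and gain conditions already give an estimate of this type.

\begin{corollary}\label{cor:iss}
Suppose that Assumption~\ref{ass:reg} holds, that \eqref{eq:damping} holds on a forward-invariant family \(\mathcal A\), and that \(\alpha_T>0\). Let \(e_0\) vanish a.e. outside \(\mathcal A(0)\). Let \(w\in L^2_{\rm loc}([0,\infty);L^2(\Omega))\), with \(w(s)\) vanishing a.e. outside \(\mathcal A(s)\) for a.e. \(s\). Then, for \(t\ge0\),
\begin{align*}
\|e(t)\|^2&\le2C_T\exp(-\alpha_Tt)\|e_0\|^2\\
&\quad+\frac{4C_T}{\alpha_T}\int_0^t\exp\Bigl(-\frac{\alpha_T}{2}(t-s)\Bigr)\|w(s)\|^2\,ds.
\end{align*}
\end{corollary}

\begin{proof}
The mild solution is \(e(t)=U(t,0)e_0+\int_0^tU(t,s)w(s)\,ds\), where \(U(t,s)\) is the unperturbed solution operator from time \(s\) to time \(t\). Put \(g(r):=\exp(-\alpha_Tr/2)\). Theorem~\ref{thm:main}, applied with initial time \(s\) and initial set \(\mathcal A(s)\), yields
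\[
\|e(t)\|\le\sqrt{C_T}\Bigl(g(t)\|e_0\|+\int_0^tg(t-s)\|w(s)\|\,ds\Bigr).
\]
Square this using \((a+b)^2\le2a^2+2b^2\), and apply the Cauchy--Schwarz inequality with \(\int_0^\infty g=2/\alpha_T\).
\end{proof}

\section{Examples and Optimal Constants}\label{sec:example}
The statement of \cite[Thm.~IV.1]{KM} ends by offering \(\exp(MT)\) as the prefactor for the rate \(\alpha_T\), although the proof there leaves the prefactor unspecified. This section explains why Theorem~\ref{thm:main} uses a different value. The stability conclusion and the rate in \cite{KM} are unaffected.

\subsection{A Rotating Disk}
Let \(\Omega=\mathcal A(t)\) be the unit disk and \(u(x)=(-x_2,x_1)\), so that \(M=0\). Let \(\sigma\) be the indicator function of \(\{x_2\le0\}\). Then \eqref{eq:damping} holds with \(T=2\pi\) and \(m_T=\pi\). Every \(\kappa>0\) satisfies the gain condition, and \(\alpha_T=\kappa\).

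A nonzero error supported in the open first quadrant rotates without damping up to time \(\pi/2\), so \(\|e(\pi/2)\|=\|e_0\|\). The prefactor \(\exp(MT)=1\) would give
\[
\|e(\pi/2)\|^2\le\exp(-\kappa\pi/2)\|e_0\|^2,
\]
which is false for every \(\kappa>0\).

\subsection{The Optimal Prefactor}

\begin{proposition}\label{prop:sharp}
Fix \(\kappa,m_T,T>0\), \(M\ge0\), and \(\bar\sigma\ge m_T/T\). Consider all systems that satisfy the hypotheses of Theorem~\ref{thm:main} with these values and with \(\sigma\le\bar\sigma\). The smallest number that can replace \(C_T\) in \eqref{eq:decay} for all of them is
\[
C^*:=\exp\Bigl(2\kappa m_T\Bigl(1-\frac{m_T}{\bar\sigma T}\Bigr)\Bigr).
\]
No rate larger than \(\alpha_T\) is valid for all of them, whatever the prefactor.
\end{proposition}

\begin{proof}
Put \(\theta:=T-m_T/\bar\sigma\), so that \(C^*=\exp(2\kappa m_T\theta/T)\). Write \(t=nT+r\) with \(n=\lfloor t/T\rfloor\). Applying \eqref{eq:bounds} at the times \(t\) and \((n+1)T\), we find that a.e. on \(K_0\) both \(S_t\ge nm_T\) and
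\[
S_t\ge(n+1)m_T-\bar\sigma(T-r)=nm_T+\bar\sigma(r-\theta).
\]
Use the first bound if \(r\le\theta\) and the second if \(r>\theta\). In either case \(S_t\ge m_T(t-\theta)/T\), so \eqref{eq:identity} gives \eqref{eq:decay} with prefactor \(C^*\).

For the converse, take \(\Omega=(-2,2)\) and \(\mathcal A(t)=K_0=[-1,1]\). Choose \(u\in C_c^\infty(\Omega)\) with \(u(x)=-Mx\) on \(K_0\). Let \(\sigma=\sigma(t)\) be \(T\)-periodic, equal to \(0\) on \([0,\theta)\) and to \(\bar\sigma\) on \([\theta,T)\). The set \(K_0\) is forward invariant, \(J_t=\exp(-Mt)\) on it, and every window of length \(T\) carries damping exactly \(m_T\). At the times \(t_n=nT+\theta\) we have \(S_{t_n}=nm_T\), and \eqref{eq:identity} becomes
\[
\|e(t_n)\|^2=C^*\exp(-\alpha_Tt_n)\|e_0\|^2,\qquad n\ge0.
\]
Both optimality claims follow.
\end{proof}

\begin{remark}
Since \(C^*\to C_T\) as \(\bar\sigma\to\infty\), the prefactor in Theorem~\ref{thm:main} is the best one depending only on \(\kappa,m_T,T,M\). The value \(\exp(MT)\) is valid for the whole class in Proposition~\ref{prop:sharp} exactly when
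\[
2\kappa m_T\Bigl(1-\frac{m_T}{\bar\sigma T}\Bigr)\le MT.
\]
\end{remark}

\section{Conclusion}
The stabilization theorem of Kitsos and Manchester follows from the identity \eqref{eq:identity} and the two pointwise bounds \eqref{eq:bounds}. This argument keeps the original hypotheses and decay rate. Because it starts from an equality, it also identifies the optimal replacement for the prefactor in the original statement.

\begin{thebibliography}{9}
\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol.~30, no.~5, pp.~1024--1065, 1992.

\bibitem{Lebeau} G.~Lebeau, ``\'Equation des ondes amorties,'' in \emph{Algebraic and Geometric Methods in Mathematical Physics}, Math. Phys. Stud., vol.~19. Dordrecht: Kluwer, 1996, pp.~73--109.

\bibitem{Kleinhenz} P.~Kleinhenz, ``Energy decay for the time dependent damped wave equation,'' arXiv:2207.06260, 2022.

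\bibitem{KM} C.~Kitsos and I.~R. Manchester, ``Localized stabilization of transport PDEs by interior flux feedback,'' arXiv:2608.06249, 2026.

\bibitem{AH} K.~Ammari and T.~Hmidi, ``Ergodicity effects on transport-diffusion equations with localized damping,'' arXiv:2004.07712, 2020.

\bibitem{AM} J.~Aroza and E.~Mangino, ``Stability for weighted composition \(C_0\)-semigroups on Lebesgue and Sobolev spaces,'' arXiv:1606.01024, 2016.

\bibitem{KK} I.~Karafyllis and M.~Krstic, ``Stability results for the continuity equation,'' arXiv:1908.05995, 2019.

\bibitem{AC} L.~Ambrosio and G.~Crippa, ``Continuity equations and ODE flows with non-smooth velocity,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~144, pp.~1191--1244, 2014.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy, \emph{Measure Theory and Fine Properties of Functions}. Boca Raton, FL: CRC Press, 1992.
\end{thebibliography}

\end{document}
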